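# ONE SIMULATOR, MANY NEARBY ENVIRONMENTS: FLAT REWARDS CERTIFY ROBUSTNESS TO SMOOTH DYNAMICS SHIFTS IN CONTROLLABLE, INVERTIBLE SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sharpness-aware policy optimization maximizes the worst return over a Euclidean ball of policy parameters in one nominal environment. The evidence that this protects against changes in the dynamics has been mainly empirical. We prove such a guarantee for deterministic analytic systems whose closed loop is invertible on a bounded trapping region and whose linearization is controllable along trajectories. The closed loop may be chaotic, and a single actuator can suffice.

Our central result is that every smooth (Gevrey) change of the dynamics of small size $\delta$ is exactly equivalent, up to a near-identity change of state coordinates, to a fixed smooth change of the policy of size $O(\delta)$. Consider a deterministic policy with a Fourier output layer whose size is polynomial in the effective horizon $H$. Under a mild condition on the initial distribution, its worst normalized return over a parameter ball of radius $O(\delta)$ then bounds its return in all these environments, up to $O(\delta)$ and a chosen tolerance. Neither the radius nor the error grows with $H$. For Gaussian policies with small exploration noise we prove a version with error $O(\delta\sqrt H)$. Finally, for Lipschitz parameterizations, we show that polynomial growth of the parameter count cannot be avoided.

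## 1 INTRODUCTION

Policies trained by reinforcement learning (RL) are often deployed in environments that differ from the simulator. Robust Markov decision processes (MDPs) handle this by optimizing against a set of transition models (Iyengar, 2005; Nilim & El Ghaoui, 2005), which someone has to specify. Sharpness-aware minimization (SAM, Foret et al., 2021) suggests a simpler route: leave the simulator alone and perturb the policy parameters. Lee & Yoon (2025) report that the resulting flat policies tolerate changes in mass and friction. Anonymous (2027) obtain similar gains with one gradient per update using Momentum-SAM (mSAM). The latter work notes that the link to transition robustness rests on intuition and experiments, and lists it as its first open question.

Two obstacles stand in the way of a proof. 1) With fewer actuators than state variables, a perturbed transition typically cannot be produced by any action in the nominal environment. 2) A parameter perturbation is a weak adversary. It is finite-dimensional, it is fixed before the episode begins, and it must serve all initial states at once. Any error it makes in imitating the new environment may grow exponentially in time. We therefore ask: *When does flatness in one environment guarantee performance in another?*

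We show that controllability and a sufficiently wide output layer overcome both obstacles. Throughout, the dynamics and the policy are analytic, and the closed loop is invertible on a bounded trapping region.

**Contributions.**

- If the linearization is controllable along trajectories, every small Gevrey perturbation of the dynamics is smoothly conjugate to a comparably small perturbation of the policy (Theorem 1). Under a standard condition on periodic orbits, this controllability is generic even with one actuator (Proposition 1).
- For a deterministic policy with a Fourier layer of polynomial size in $H$, and a regular or transient initial distribution, the Euclidean SAM objective then certifies robustness with horizon-independent constants (Theorem 2). A weaker certificate holds for Gaussian policies (Theorem 3).
- In a fixed system of dimension $n\ge2$, no Lipschitz parameterization with $o(H^{2(n-1)})$ parameters gives such a certificate, even against exponentially small perturbations (Theorem 4).

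### 1.1 Related Work

The closest result is that of Lee & Yoon (2025), who derive action robustness from flatness through the policy Jacobian; see also Ackermann et al. (2026). Tessler et al. (2019) identify probabilistic action robustness with a robust MDP whose alternative transitions are generated by other actions. Neither argument covers transitions that no action can produce. Mani et al. (2026) give a risk-based interpretation of sharpness-aware updates. General bounds on the effect of model error use closeness in total variation or regularity of the value function (Kearns & Singh, 2002; Asadi et al., 2018; Zhou et al., 2024). Distinct deterministic models are not close in total variation, and chaotic systems can have fractal value functions (Wang et al., 2023).

For generic linear systems, the absorption of model errors by feedback and coordinate changes follows from Brunovský's (1970) classification. For nonlinear systems, equivalence of entire control systems is very restrictive (Baratchart & Pomet, 2009), although Baratchart et al. (2007) obtain weaker conjugacies near an equilibrium. We conjugate a single closed loop, on a whole trapping region. Our equation has the form of the regulator equation of Isidori & Byrnes (1990), with the perturbed closed loop as exosystem. Agrachev & Caponigro (2010) study the realization of diffeomorphisms by time-varying feedback, whereas our feedback must be stationary.

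Our tools are classical. Newton's method with shrinking radii is from KAM theory (Moser, 1966). Local right inverses for underdetermined linearized equations appear in Gromov (1986) and, in control, in Coron (1992). Our norms follow Marco & Sauzin (2003). Proposition 1 dualizes the immersion argument of Takens (1981) and Sauer et al. (1991).

## 2 PRELIMINARIES

**MDPs.** States are $x\in\mathbb R^n$ and actions are $a\in\mathbb R^m$. A trajectory is generated by

$$x_0\sim\mu,\qquad a_t=\pi(x_t)+z_t,\qquad x_{t+1}=f(x_t,a_t),$$

with independent $z_t\sim\mathcal N(0,\sigma^2I)$. The maps $f$ and $\pi$ are real-analytic; for example, $\pi$ may be a tanh network. The reward $r(x,a)\in[0,1]$ is Lipschitz. The normalized return and effective horizon are

$$J_\sigma(f,\pi)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tr(x_t,a_t),\qquad H=\frac1{1-\gamma}.$$

We write $J=J_0$ for deterministic policies and $F(x)=f(x,\pi(x))$ for the closed loop. We fix a compact operating region $X\subset\mathbb R^n$.

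**Dynamics Perturbations.** For a smooth map $g$, $\kappa\ge1$ and $\tau>0$, the Gevrey norm on a set $U$ is

$$\|g\|_{\kappa,\tau}=\sum_{j\ge0}\frac{\tau^j}{(j!)^\kappa}\sup_U\|D^jg\|. \tag{1}$$

Fix $\tau_*>0$ and a compact neighborhood $Z$ of $\{(x,\pi(x)):x\in X\}$. A **$\delta$-perturbation** is a smooth map $\tilde f=f+w$ with $\|w\|_{2,\tau_*}\le\delta$ on $Z$. The direction of $w$ is unrestricted. If the dynamics are jointly analytic in physical parameters such as masses, then changing these parameters by $\delta$ is an $O(\delta)$-perturbation. The class also contains spatially localized changes.

## 3 METHOD

### 3.1 The Sharpness-Aware Return

Fix a cube $Q$ containing $X$ in its interior, and let $\Xi$ be the lattice of frequencies of $Q$-periodic functions. We give the policy an additive linear layer over the Fourier features of bandwidth $\Gamma$:

$$\phi_\Gamma(x)=\big(c_\omega\cos(\omega\cdot x),\,c_\omega\sin(\omega\cdot x)\big)_{\omega\in\Xi,\ |\omega|\le\Gamma},\qquad c_\omega\propto(1+|\omega|)^{-n-1}.$$

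We normalize by $\sum_{\omega\in\Xi}c_\omega^2(1+|\omega|)^2=1$. The layer has $O(\Gamma^n)$ weights, and perturbing them by a matrix $\boldsymbol\epsilon$ turns $\pi$ into $\pi+\boldsymbol\epsilon\phi_\Gamma$. Both the supremum norm and the Lipschitz constant of $\boldsymbol\epsilon\phi_\Gamma$ are at most the entrywise Euclidean norm $\|\boldsymbol\epsilon\|_2$, at every width. The SAM objective at $\pi$ is

$$S_\sigma(\rho)=\inf_{\|\boldsymbol\epsilon\|_2\le\rho}J_\sigma(f,\pi+\boldsymbol\epsilon\phi_\Gamma),\qquad S=S_0. \tag{2}$$

It involves only the nominal dynamics. Perturbing the other network weights too can only lower (2), so our certificates also hold for the full parameter ball.

### 3.2 Moving a Dynamics Shift into the Policy

Consider the double integrator $(q,p)\mapsto(q+p,\,p+a)$, and add a drift $\delta$ to the position update. No action reproduces the new transition. In the coordinates $h(q,p)=(q,p+\delta)$, however, the perturbed system under $\pi$ is the nominal system under the policy $\pi(q,p-\delta)$.

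In general, we look for a coordinate change $h$ and a policy change $\Delta$ such that

$$f\big(h(x),(\pi+\Delta)(h(x))\big)=h\big(\tilde f(x,\pi(x))\big)\qquad(x\in X). \tag{3}$$

Then $h$ maps perturbed trajectories to nominal ones. Their distance stays below $\sup|h-\mathrm{id}|$ forever, so no error accumulates.

### 3.3 Discussion

Controllability lets us cancel a small residual in (3), to first order, within $k$ steps. Each such correction composes functions with iterates of the closed loop, which inflates their derivatives. Newton's method keeps this cost manageable. After $j$ rounds we have used only $O(j)$ iterates, while the residual is of order $2^{-2^j}$. The limit is therefore smooth enough to be approximated to accuracy $\exp(-H)$ with polynomially many frequencies.

## 4 THEORETICAL RESULTS

We first solve (3), then derive the certificates, and finally give the lower bound. All proofs are in Appendix B.

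**Assumption 1 (Bounded, invertible closed loop).** $F(X)\subset\operatorname{int}X$, the map $F$ is injective on $X$, and $DF$ is invertible on $X$.

**Assumption 2 (Controllability along trajectories).** For $x\in X$, let $x_i=F^i(x)$, and let $A_i=\partial_xf$ and $B_i=\partial_af$ be evaluated at $(x_i,\pi(x_i))$. There is $k$ such that, for all $x\in X$, the following matrix has rank $n$:

$$\mathcal C(x)=[\,A_{k-1}\cdots A_1B_0,\ \dots,\ A_{k-1}B_{k-2},\ B_{k-1}\,].$$

**Assumption 3 (Initial distribution).** Fix a compact, possibly empty, set $X_0\subset X\setminus F(X)$. Either $\mu$ is supported in $X$ and has a density of bounded variation, or $\mu$ is supported in $X_0$.

Invertibility holds, for instance, for an Euler discretization of a Lipschitz vector field with a small step. The uniform distribution on a box in $X$ satisfies Assumption 3.

In Theorems 1–3, constants may depend on $f,\pi,r$, the fixed sets, $\tau_*$, and the variation of the density. They never depend on $\gamma,\delta,w,\sigma,\Gamma$ or the tolerance $\eta$.

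**Theorem 1 (Dynamics perturbations are policy perturbations).** *Under Assumptions 1 and 2, there are $\delta_0,C,\tau>0$ and $\kappa\ge2$ with the following property. For every $\delta$-perturbation with $\delta\le\delta_0$, there are a diffeomorphism $h$ of $\mathbb R^n$ and a smooth $\Delta$, compactly supported in $\operatorname{int}Q$, that satisfy (3) and*

$$\|h-\mathrm{id}\|_{\kappa,\tau}+\|\Delta\|_{\kappa,\tau}\le C\delta\quad\text{on }\mathbb R^n .$$

*Moreover, the perturbed closed loop maps $X$ into $X$, $h(X)=X$, and $h$ is the identity on $X_0$.*

No stability or hyperbolicity is assumed. The perturbation may destroy a gait or create a new attractor. The theorem says that a nearby policy exhibits the same behavior in the nominal environment.

**Theorem 2 (Flat rewards certify robustness).** *Under Assumptions 1–3, there are $\delta_0,C,\kappa>0$ such that the following holds for all $\gamma\in(0,1)$, $\eta\in(0,\frac12)$ and $\delta\le\delta_0$. If $\Gamma\ge C(H\log(1/\eta))^\kappa$, then*

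$$\inf_{\delta\text{-perturbations }\tilde f}J(\tilde f,\pi)\ \ge\ S(C\delta)-C\delta-\eta. \tag{4}$$

The left side of (4) is a worst case over an infinite-dimensional family of environments. The right side is the SAM objective in one environment, with $O((H\log(1/\eta))^{\kappa n})$ parameters. With the full Fourier basis, (4) holds with $\eta=0$ at all horizons. A uniform reward error of size $\delta$ costs only a further $\delta$.

**Theorem 3 (Gaussian policies).** *Under Assumptions 1–3, there are $\delta_0,c,C,\kappa>0$ such that the following holds for all $\gamma\in(0,1)$, $\sigma\in(0,\frac12)$ and $\delta\le\delta_0$. If $\Gamma\ge C\log^\kappa(1/\sigma)$, then*

$$\inf_{\delta\text{-perturbations }\tilde f}J_\sigma(\tilde f,\pi)\ \ge\ S_\sigma(C\delta)-C\delta\sqrt H-CH\exp(-c/\sigma^2).$$

The last term accounts for rare large noise, which can push the state out of $X$. The middle term contains no factor $1/\sigma$, so the dynamics shift may be much larger than the exploration noise. The required width does not depend on $H$.

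**Theorem 4 (Polynomially many parameters are necessary).** *For each $n\ge2$ there is a system $(f,\pi,r,X,X_0)$ satisfying Assumptions 1 and 2 with the following property. For every $\eta\in(0,\frac12)$ there is $c_\eta>0$ such that the statement below holds for all sufficiently large $H$.*

*Let $\Delta_{\boldsymbol\epsilon}$, indexed by $\boldsymbol\epsilon\in\mathbb R^N$ with $\|\boldsymbol\epsilon\|_2\le\frac1{10}$, be any family of $\frac1{10}$-Lipschitz maps with $\Delta_0=0$ and $\sup|\Delta_{\boldsymbol\epsilon}-\Delta_{\boldsymbol\epsilon'}|\le\|\boldsymbol\epsilon-\boldsymbol\epsilon'\|_2$. If $N\le c_\eta H^{2(n-1)}$, then there are a distribution $\mu$ on $X_0$ and an $\exp(-c_\eta H)$-perturbation $\tilde f$ such that*

$$\inf_{\boldsymbol\epsilon}J(f,\pi+\Delta_{\boldsymbol\epsilon})\ge1-\eta,\qquad J(\tilde f,\pi)\le\eta .$$

With too few parameters, a policy can thus be nearly optimal throughout a ball of constant radius and still fail under an exponentially small shift. The theorem covers nonlinear parameterizations as well as our Fourier layer.

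**Remark.** *Assumption 2 cannot simply be dropped. In the system of Appendix B.4, remove the actuator of the coordinate $q$, start at $q=0$, and use the reward $1-r$. Every policy has return $1$. Adding any small constant $\delta>0$ to the update of $q$ makes the return tend to $0$ as $H\to\infty$.*

## 5 CONCLUSION

In analytic systems with a bounded invertible closed loop and a controllable linearization, small smooth changes of the dynamics are changes of the policy written in other coordinates. For sufficiently wide deterministic policies, the objective targeted by SAM and mSAM is therefore a robustness certificate whose radius and error do not grow with the horizon.

**Limitations & Future Work.** Our results concern the SAM objective and do not show that a particular optimizer maximizes it. The constants, including $\kappa$, depend on the system and the policy, and they can be large when controllability is weak. The perturbations must be smooth and time-invariant, and rigid contacts are not covered. We do not know whether the factor $\sqrt H$ in Theorem 3 is necessary.

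# APPENDICES

## A ADDITIONAL THEORETICAL RESULTS

The next result shows that Assumption 2 is typical for any number $m\ge1$ of actuators. Its hypothesis on periodic orbits is the usual generic condition in Takens' embedding theorem.

**Proposition 1 (Controllability is generic).** *Let Assumption 1 hold. Suppose that $X$ contains finitely many periodic points of $F$ of least period $l<2n$, and that $DF^l$ has distinct eigenvalues at each of them. For a polynomial map $b:\mathbb R^n\to\mathbb R^{n\times m}$ of degree less than $2n$, put*

$$f_b(x,a)=f(x,a)+b(x)(a-\pi(x)).$$

*Then $(f_b,\pi)$ has closed loop $F$, and it satisfies Assumption 2 for Lebesgue-almost every $b$.*

## B PROOFS

**Notation.** We write $\|g\|_\tau=\|g\|_{2,\tau}$, and $[g]_\tau$ for the same sum without its $j=0$ term. The rules for these norms are in Lemma 1 (Appendix B.6). A map that is analytic near a compact set satisfies $\|D^jg\|\le C^{j+1}j!$ there, so $\|g\|_\tau<\infty$ for every $\tau$. Cutoff functions of Gevrey order $3/2$ exist (Hörmander, 1983, §1.4), and they too have $\|\cdot\|_\tau<\infty$ for every $\tau$. The constants $c,C$ may change between lines, and we decrease $\delta_0$ finitely many times.

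### B.1 Proof of Theorem 1

**Step 1: Localization.** A local diffeomorphism that is injective on a compact set is injective near that set. Hence there is a bounded open $\Omega\supset X$ with $\bar\Omega\subset\operatorname{int}Q$ such that:

- the map $\zeta(x)=(x,\pi(x))$ sends $\bar\Omega$ into $\operatorname{int}Z$;
- $F(\bar\Omega)\subset(\operatorname{int}X)\setminus X_0$;
- on $\bar\Omega$, $F$ is injective, $DF$ is invertible, and $\mathcal C$ has rank $n$.

By compactness, $|F(x)-F(x')|\ge c|x-x'|$ on $\bar\Omega$. Choose a cutoff $\chi$ that equals $1$ on $X$ and has compact support $\Sigma\subset\Omega$. Put

$$\bar w=\chi\cdot(w\circ\zeta),\qquad G=F+\bar w .$$

On $X$, the map $G$ is the perturbed closed loop. By Lemma 1(a)–(c), $\|\bar w\|_{\tau_0}\le C\delta$ for a fixed $\tau_0\le1$. In particular, $\bar w$ is $C\delta$-Lipschitz on $\mathbb R^n$. For small $\delta$, therefore, $G$ is a diffeomorphism of $\Omega$ onto an open subset of $X\setminus X_0$, and $\|(DG)^{-1}\|\le C$. From now on, $G$ means its restriction to $\Omega$.

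After decreasing $\tau_0$, Lemma 1(b),(d) gives a constant $\Lambda\ge2$ with $[G]_\tau\le\Lambda\tau$ and $[G^{-1}]_\tau\le\Lambda\tau$ for all $\tau\le\tau_0$. By Lemma 1(c),

$$\|g\circ G^i\|_{\tau/\Lambda^k}\le\|g\|_\tau\qquad(|i|\le k,\ \tau\le\tau_0), \tag{5}$$

with norms taken on $\Omega$. For $i<0$ we use this only when $g$ is supported in $\Sigma$, and we extend $g\circ G^i$ by zero outside $G^{|i|}(\Omega)$. This extension is smooth and is supported in $G^{|i|}(\Sigma)\subset G(\Sigma)\subset\Sigma$.

For $u=(e,v):\Omega\to\mathbb R^n\times\mathbb R^m$, define the residual

$$R(u)=f\circ(\zeta+u)-G-e\circ G .$$

We will solve $R(u)=0$, starting from $R(0)=-\bar w$.

**Step 2: A right inverse with finite memory.** Given matrices $(A_i,B_i)_{0\le i<k}$ whose matrix $\mathcal C$ has rank $n$, define

$$\begin{pmatrix}V_0\\ \vdots\\ V_{k-1}\end{pmatrix}=-\mathcal C^\top(\mathcal C\mathcal C^\top)^{-1}A_{k-1}\cdots A_1,$$

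$$E_0=0,\qquad E_{i+1}=A_iE_i+B_iV_i+\mathbf 1_{\{i=0\}}I. \tag{6}$$

Then $E_k=A_{k-1}\cdots A_1+\mathcal C\,(V_0;\dots;V_{k-1})=0$.

Take $(A_i,B_i)$ to be the partial Jacobians of $f$ at a tuple of $k$ state–action pairs. Then $E_i$ and $V_i$ are fixed analytic functions of that tuple near a compact neighborhood $\mathcal W$ of the set $\{(\zeta(F^ix))_{i<k}:x\in\bar\Omega\}$. There is $b\in(0,1]$ such that, for small $\delta$ and $\sup|u|\le b$, the tuple $((\zeta+u)(G^ix))_{i<k}$ lies in $\mathcal W$ for all $x\in\Omega$. Evaluating at this tuple gives functions $E_i(x)$ and $V_i(x)$.

Suppose that $\tau\le\tau_0$, that $\|u\|_\tau\le b$, and that $R=R(u)$ is supported in $\Sigma$. Define $\hat u=(\hat e,\hat v)$ by

$$\hat e=\sum_{i=1}^{k-1}(E_iR)\circ G^{-i},\qquad \hat v=\sum_{i=0}^{k-1}(V_iR)\circ G^{-i}.$$

Then $\hat e$ is supported in $G(\Sigma)$ and $\hat v$ in $\Sigma$.

Let $A(x),B(x)$ be the partial Jacobians of $f$ at $(\zeta+u)(x)$. Since $E_k=0$ and $G$ is injective,

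$$\hat e(Gx)=\sum_{i=0}^{k-1}(E_{i+1}R)(G^{-i}x),$$

where terms whose preimage does not exist are zero. For the tuple starting at $G^{-i}x$, the pair with index $i$ is $(A(x),B(x))$. Substituting (6) therefore gives

$$\hat e\circ G=A\hat e+B\hat v+R .$$

Hence the new residual is a Taylor remainder:

$$\begin{aligned}R(u+\hat u)&=f(\zeta+u+\hat u)-f(\zeta+u)-Df(\zeta+u)\hat u\\&=\int_0^1(1-t)\,D^2f(\zeta+u+t\hat u)[\hat u,\hat u]\,dt .\end{aligned} \tag{7}$$

It is again supported in $\Sigma$.

**Step 3: Estimates that are uniform in $\tau$.** By (5), the tuple $((\zeta+u)\circ G^i)_{i<k}$ has norm at most $k(\|\zeta\|_1+1)$ at radius $\tau/\Lambda^k$. By Lemma 1(c), the functions $E_i,V_i$ have norm at most $C$ at that radius. Lemma 1(a) and a second use of (5) give

$$\|\hat u\|_{\tau/\Lambda^{2k}}\le C_1\|R(u)\|_\tau. \tag{8}$$

If the right side is at most $1$, then $\zeta+u+t\hat u$ has norm at most $\|\zeta\|_1+2$ at radius $\tau/\Lambda^{2k}$. Applying Lemma 1(a),(c) to (7) gives

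$$\|R(u+\hat u)\|_{\tau/\Lambda^{2k}}\le C_2\|R(u)\|_\tau^2. \tag{9}$$

The constants $C_1,C_2$ do not depend on $\tau$, $u$ or $w$.

**Step 4: Iteration.** Put $u_0=0$ and $u_{j+1}=u_j+\hat u_j$. Let $\tau_j=\tau_0\Lambda^{-2kj}$ and $r_j=\|R(u_j)\|_{\tau_j}$. Since $r_0\le C\delta$, we may assume $C_2r_0\le\frac12$ and $2C_1r_0\le b$. By induction, (8) and (9) give

$$r_j\le2r_0\,2^{-2^j},\qquad \|u_{j+1}\|_{\tau_{j+1}}\le C_1\sum_{i\le j}r_i\le2C_1r_0\le b .$$

So every step is defined. For each order $l\ge0$, (8) yields

$$\sup\|D^l\hat u_j\|\le C^{l+1}\delta\,(l!)^2\Lambda^{2kjl}\,2^{-2^j}.$$

Choose an integer $\nu$ with $\Lambda^{2k}\le2^\nu$. Put $y=2^j$ and $\alpha=(\log2)/(2\nu)$. From $(\alpha y)^l\le l!\exp(\alpha y)$ we obtain

$$\Lambda^{2kjl}\le y^{\nu l}\le\alpha^{-\nu l}(l!)^\nu2^{y/2}.$$

Summing over $j$ gives

$$\sum_j\sup\|D^l\hat u_j\|\le C^{l+1}\delta\,(l!)^{\nu+2}.$$

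Thus $u_j$ converges with all derivatives to some $u=(e,v)$ with $R(u)=0$. With $\kappa=\nu+2$ and a fixed small $\tau$, we have $\|u\|_{\kappa,\tau}\le C\delta$.

**Step 5: The new policy.** Extend $u$ by zero and put $h=\mathrm{id}+e$. For small $\delta$ we have $\sup\|De\|\le\frac12$, so $h$ is a diffeomorphism of $\mathbb R^n$. It is the identity outside $G(\Sigma)\subset X\setminus X_0$. Hence it fixes $X_0$ pointwise and preserves $X$ and $\Sigma$. Define

$$\Delta=(v+\pi-\pi\circ h)\circ h^{-1}.$$

This map is supported in $\Sigma$, and $(\pi+\Delta)\circ h=\pi+v$. On $X$, the equation $R(u)=0$ is therefore (3).

Finally, $\pi\circ h-\pi=\int_0^1D\pi(\mathrm{id}+te)\,e\,dt$. Lemma 1(a),(c), at order $\kappa$, bounds the norm of this map by $C\delta$. Lemma 1(c),(d) preserves the bound under composition with $h^{-1}$, at a smaller fixed $\tau$. Hence $\|\Delta\|_{\kappa,\tau}\le C\delta$. ∎

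### B.2 Proof of Theorem 2

Fix $\tilde f$, and take $h=\mathrm{id}+e$ and $\Delta$ from Theorem 1.

**Trajectories.** Let $y_t$ be a trajectory of $(\tilde f,\pi)$ starting in $X$. By (3), $h(y_t)$ is a trajectory of $(f,\pi+\Delta)$, and it stays in $X$. At every time, the states, actions and rewards of the two trajectories differ by at most $C\delta$.

**Initial distribution.** We claim that

$$\mathrm{TV}(h_\#\mu,\mu)\le C\delta. \tag{10}$$

If $\mu$ is supported in $X_0$, the two measures are equal. Otherwise, let $p$ be the density of $\mu$. The distance in (10) is $\frac12\|(p\circ h)\det Dh-p\|_{L^1}$. Each $\mathrm{id}+te$ with $t\in[0,1]$ is a diffeomorphism with Jacobian determinant $1+O(\delta)$. For smooth $p$, the distance is therefore at most

$$C\delta+\sup|e|\int_0^1\|\nabla p\circ(\mathrm{id}+te)\|_{L^1}dt\le C\delta\,(1+\|\nabla p\|_{L^1}).$$

Mollification extends this to densities of bounded variation. Since normalized values lie in $[0,1]$, we conclude that for every $\gamma$,

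$$|J(\tilde f,\pi)-J(f,\pi+\Delta)|\le C\delta. \tag{11}$$

**Fourier truncation.** Extend $\Delta$ periodically from $Q$. The extension is smooth, and (11) is unaffected because the trajectories stay in $X$. Integrating by parts $l$ times bounds the Fourier coefficient at $\omega\ne0$ by $C\delta(l!)^\kappa(\tau|\omega|)^{-l}$. Taking $l=\lfloor(\tau|\omega|)^{1/\kappa}/3\rfloor$ gives

$$|\hat\Delta(\omega)|\le C\delta\exp(-c|\omega|^{1/\kappa}).$$

The truncation of the series to $|\omega|\le\Gamma$ has the form $\Delta_\Gamma=\boldsymbol\epsilon\phi_\Gamma$, where

$$\|\boldsymbol\epsilon\|_2^2\le\sum_\omega\frac{|\hat\Delta(\omega)|^2}{c_\omega^2}\le C\delta^2,\qquad\|\Delta-\Delta_\Gamma\|_{C^2}\le C\delta\exp(-c\Gamma^{1/\kappa}). \tag{12}$$

Run $\pi+\Delta$ and $\pi+\Delta_\Gamma$ in the nominal environment from the same state in $X$. The closed loop of $\pi+\Delta$ is $L$-Lipschitz, for a constant $L\ge2$, on a ball containing the unit neighborhood of $X$. By induction, the two states and actions at time $t$ differ by at most $CL^t\delta\exp(-c\Gamma^{1/\kappa})$, as long as this quantity is at most $1$.

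Let $T=\lceil H\log(1/\eta)\rceil$. The hypothesis on $\Gamma$ makes this quantity at most $\delta$ for all $t\le T$. The later times have total weight at most $\gamma^T\le\eta$. Together with (11), this gives

$$|J(\tilde f,\pi)-J(f,\pi+\boldsymbol\epsilon\phi_\Gamma)|\le C\delta+\eta,$$

which proves (4). For the full Fourier basis, (11) and the first bound in (12) suffice. ∎

### B.3 Proof of Theorem 3

Let $\pi'=\pi+\Delta_\Gamma$ as above. By (12) and the hypothesis on $\Gamma$, $\|\Delta-\Delta_\Gamma\|_{C^2}\le\delta\sigma$. Consider the one-step maps

$$g(x,z)=f(x,\pi'(x)+z),\qquad\tilde g(x,z)=h\big(\tilde f(h^{-1}x,\pi(h^{-1}x)+z)\big).$$

The second is the perturbed process in the coordinates $h$. For a small fixed $b>0$, both maps send $X\times\{|z|\le2b\}$ into $X$, and their values and first derivatives differ by at most $C\delta$ there. The map $g$ has uniformly bounded $C^2$ norm on bounded sets. By (3), $|g(x,0)-\tilde g(x,0)|\le C\delta\sigma$ on $X$.

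**Matching one block.** For $x\in X$ and a noise block $\mathbf z\in\mathbb R^{km}$, let $\Phi_x(\mathbf z)$ and $\tilde\Phi_x(\mathbf z)$ be the states after $k$ steps of $g$ and $\tilde g$. On $|\mathbf z|\le2b$, the chain rule gives

$$\|D\Phi_x-D\tilde\Phi_x\|\le C\delta,\qquad|\Phi_x(\mathbf z)-\tilde\Phi_x(\mathbf z)|\le C\delta(\sigma+|\mathbf z|).$$

The matrix $D\Phi_x(0)$ is within $C\delta$ of the closed-loop matrix of Lemma 2, which has rank $n$. Its pseudoinverse $P_x$ is therefore a right inverse, uniformly bounded on $X$. Decrease $b$ so that $\|D\Phi_x(\mathbf z)P_x-I\|\le\frac12$ for $|\mathbf z|\le2b$.

For $|\mathbf z|\le b$ and small $\delta$, the contraction principle gives a unique small solution $\lambda=\lambda_x(\mathbf z)$ of

$$\Phi_x(\mathbf z+P_x\lambda)=\tilde\Phi_x(\mathbf z),\qquad|\lambda|\le2|\Phi_x(\mathbf z)-\tilde\Phi_x(\mathbf z)| .$$

It is continuous in $x$ and $C^1$ in $\mathbf z$. Differentiating gives

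$$D\Phi_x(\mathbf z+P_x\lambda)P_x\,D\lambda=D\tilde\Phi_x(\mathbf z)-D\Phi_x(\mathbf z+P_x\lambda),$$

so $\|D\lambda\|\le C\delta$. Multiply $P_x\lambda_x$ by a fixed cutoff that equals $1$ on $|\mathbf z|\le b/2$ and is supported in $|\mathbf z|<b$. The resulting map $\psi_x$ on $\mathbb R^{km}$ satisfies

$$\|D\psi_x\|\le C\delta,\qquad|\psi_x(\mathbf z)|\le C\delta(\sigma+|\mathbf z|).$$

For $x\notin X$, set $\psi_x=0$.

**The cost of changing the noise.** Let $\mathbf z\sim\mathcal N(0,\sigma^2I)$. The map $\mathrm{id}+\psi_x$ is a diffeomorphism. A change of variables and Gaussian integration by parts give

$$\begin{aligned}\mathrm{KL}\big(\mathbf z+\psi_x(\mathbf z)\,\|\,\mathbf z\big)&=\mathbb E\Big[\frac{2\mathbf z\cdot\psi_x+|\psi_x|^2}{2\sigma^2}-\log\det(I+D\psi_x)\Big]\\&=\mathbb E\Big[\frac{|\psi_x|^2}{2\sigma^2}+\operatorname{tr}D\psi_x-\log\det(I+D\psi_x)\Big]\le C\delta^2 .\end{aligned} \tag{13}$$

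**Coupling.** Drive the perturbed process $y_t$ by independent Gaussian blocks $\mathbf z_j$. Start an auxiliary process at $x_0=h(y_0)$, and drive it through $g$ with the blocks $\mathbf z_j+\psi_{x_{jk}}(\mathbf z_j)$.

As long as all blocks satisfy $|\mathbf z_j|\le b/2$, we have $x_{jk}=h(y_{jk})\in X$, and the rewards within each block differ by at most $C\delta$. The probability that this condition fails by the block containing time $t$ is at most $C(t+1)\exp(-c/\sigma^2)$.

Next compare the auxiliary process with the true Gaussian policy $\pi'$ started from $h_\#\mu$. By (13), the chain rule for relative entropy and Pinsker's inequality, their state–action laws at time $t$ are within $C\delta\sqrt{t+1}$ in total variation.

Now average over $t$ with weights $(1-\gamma)\gamma^t$. The mean of $t+1$ is $H$, so the mean of $\sqrt{t+1}$ is at most $\sqrt H$. Using (10), we obtain

$$|J_\sigma(\tilde f,\pi)-J_\sigma(f,\pi')|\le C\delta\sqrt H+CH\exp(-c/\sigma^2).$$

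Since $\pi'=\pi+\boldsymbol\epsilon\phi_\Gamma$ with $\|\boldsymbol\epsilon\|_2\le C\delta$, the theorem follows. ∎

### B.4 Proof of Theorem 4

Write $x=(p,q)\in\mathbb R^{n-1}\times\mathbb R$, let $m=n$, and set

$$f(x,a)=\big(p/2,\ \tanh(4q)\big)+a,\qquad\pi=0,\qquad r=\min\{1,10|q|\},$$

$$X=[-1,1]^{n-1}\times[-2,2],\qquad X_0=[\tfrac34,1]^{n-1}\times[-1,1].$$

Assumptions 1 and 2 hold with $k=1$. Every $\Delta_{\boldsymbol\epsilon}$ is bounded by $\frac1{10}$, and $\tanh(0.4)>0.2$. So once $|q_t|\ge\frac1{10}$, this inequality persists and all later rewards equal $1$.

Let $T=\lfloor\eta H/2\rfloor$. Say that a trajectory *lingers* if $|q_t|\le\frac18$ for all $t\le T$.

**Lingering is rare.** Fix $\boldsymbol\epsilon$, and consider two lingering trajectories with the same $p_0$. Put $d_t=|q_t-q_t'|$. The derivative of $\tanh(4q)$ is at least $3$ on $|q|\le\frac18$. If $|p_t-p'_t|\le d_t$, it follows that

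$$d_{t+1}\ge\big(3-\tfrac{\sqrt2}{10}\big)d_t\ge2d_t,\qquad|p_{t+1}-p'_{t+1}|\le\big(\tfrac12+\tfrac{\sqrt2}{10}\big)d_t\le d_{t+1}.$$

By induction, $d_0\le2^{-T}$. So for fixed $\boldsymbol\epsilon$ and $p_0$, the lingering values of $q_0$ lie in an interval of length $2^{-T}$.

**The initial distribution.** Let $p^1,\dots,p^M$ be a grid in $[\frac34,1]^{n-1}$ with spacing $\ell=K/T^2$, where the constant $K$ is chosen below. Then $M=\Theta(T^{2(n-1)})$. Draw $q^1,\dots,q^M$ independently and uniformly from $[0,2^{-T/2}]$. For fixed $\boldsymbol\epsilon$, the starts $(p^i,q^i)$ linger independently, each with probability at most $2^{-T/2}$.

For $T\ge2$, the parameter ball has a net of radius $5^{-T}/40$ with at most $(9\cdot5^T)^N\le2^{4TN}$ points. The probability that some net point has at least $\eta M/2$ lingering starts is at most

$$2^{4TN}\cdot2^M\cdot2^{-T\eta M/4}.$$

This is less than $1$ when $N\le\eta M/32$ and $T>8/\eta$, which holds for small $c_\eta$ and large $H$. Fix a realization outside this event, and let $\mu$ be uniform on the points $(p^i,q^i)$.

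All the closed loops are $5$-Lipschitz. Replacing $\boldsymbol\epsilon$ by its nearest net point thus changes each state up to time $T$ by at most $\frac1{40}=\frac18-\frac1{10}$. For every $\boldsymbol\epsilon$, therefore, at least a fraction $1-\eta/2$ of the starts reach $|q|\ge\frac1{10}$ by time $T$. This gives

$$J(f,\Delta_{\boldsymbol\epsilon})\ge(1-\eta/2)\gamma^T\ge(1-\eta/2)(1-T/H)\ge1-\eta .$$

**The perturbation.** Let $\chi_0$ be a fixed cutoff that equals $1$ on $[\frac34,1]^{n-1}$ and $0$ on $[-\frac12,\frac12]^{n-1}$. Let $\operatorname{sinc}$ be the normalized cardinal sine, which is $1$ at $0$ and vanishes at the other integers. Define $w=(0,w_q)$ by

$$w_q(p)=-\chi_0(p)\sum_{i=1}^M\tanh(4q^i)\prod_{l=1}^{n-1}\operatorname{sinc}\Big(\frac{(p-p^i)_l}{\ell}\Big).$$

Each product is the Fourier transform of a probability measure supported in a ball of radius $C/\ell$. Its $j$th derivative therefore has norm at most $(C/\ell)^j$. Since $\sum_jy^j/(j!)^2\le\exp(2\sqrt y)$, Lemma 1(a) gives

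$$\|w\|_{2,\tau_*}\le CM\,2^{-T/2}\exp(CT/\sqrt K)\le2^{-T/4}$$

for a large fixed $K$ and all large $T$.

Under $f+w$ and $\pi=0$, the state $(p^i,q^i)$ moves to $(p^i/2,0)$. From then on $w$ vanishes along the trajectory, so $q_t=0$ for all $t\ge1$. Hence $J(f+w,\pi)\le1/H\le\eta$. ∎

### B.5 Proof of Proposition 1

The added term vanishes when $a=\pi(x)$, so the closed loop is $F$. By Lemma 2, we may test controllability with the matrix $\mathcal C_b(x)$ built from $DF(x_i)$ and $B_i+b(x_i)$. Since $DF$ is invertible on $X$, full rank for one value of $k$ implies full rank for all larger values.

First take $k=2n$. Let $Y\subset\mathbb R^n$ be the open set of points $x$ for which $x_0,\dots,x_{2n-1}$ are distinct and each $DF(x_i)$ is invertible. Polynomials of degree less than $2n$ interpolate arbitrary values at $2n$ distinct points. Therefore the map

$$(x,\lambda,b)\mapsto\lambda^\top\mathcal C_b(x)\in\mathbb R^{2nm},\qquad x\in Y,\ |\lambda|=1,$$

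has surjective derivative in $b$. Its zero set is a manifold of codimension $2nm$, while $(x,\lambda)$ ranges over only $2n-1$ dimensions. The projection of the zero set to the space of $b$ thus has measure zero. For every $b$ outside this projection, $\mathcal C_b$ has rank $n$ throughout $Y$.

By injectivity, each $x\in X\setminus Y$ is periodic with least period $l<2n$, and there are finitely many such points. Put $P=DF^l(x)$ and $\tilde B=B_{l-1}+b(x_{l-1})$. For $k=nl$, the matrix $\mathcal C_b(x)$ contains the blocks $\tilde B,P\tilde B,\dots,P^{n-1}\tilde B$. Since $P$ has distinct eigenvalues, almost every vector is cyclic for $P$. So these blocks have rank $n$ for almost every $b$.

Hence Assumption 2 holds with $k=2n^2$ for almost every $b$. ∎

### B.6 Helpful Lemmas

**Lemma 1 (Gevrey calculus).** *Fix any $\kappa\ge1$ and omit it from the notation.*

*(a) $\|gg'\|_\tau\le\|g\|_\tau\|g'\|_\tau$ for every bilinear product of norm at most $1$.*

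*(b) $[g]_{\lambda\tau}\le\lambda[g]_\tau$ for $0<\lambda\le1$.*

*(c) If $[\psi]_\tau\le\tau'$, then $\|g\circ\psi\|_\tau\le\|g\|_{\tau'}$, where the last norm is taken on a set containing the range of $\psi$.*

*(d) Let $\psi$ be a diffeomorphism onto its image with $\|(D\psi)^{-1}\|\le K$ and $[\psi]_{\tau'}\le K'$. Then $[\psi^{-1}]_\tau\le2K\tau$ whenever $2K\tau\le\tau'$ and $4K^2K'\tau\le\tau'^2$.*

*Proof.* Write $g_j=\sup\|D^jg\|/(j!)^\kappa$. The Leibniz rule gives $(gg')_j\le\sum_ig_ig'_{j-i}$, which proves (a). Part (b) is immediate.

For positive integers with $j_1+\dots+j_q=j$, we have $j!\ge q!\prod_ij_i!$. Indeed, there are at least $q!$ words with these letter multiplicities. The Faà di Bruno formula therefore gives, for $j\ge1$,

$$(g\circ\psi)_j\le\sum_{q=1}^jg_q\sum_{j_1+\dots+j_q=j}\ \prod_i\psi_{j_i}.$$

Multiplying by $\tau^j$ and summing proves (c).

For (d), apply the same formula to $\psi\circ\psi^{-1}=\mathrm{id}$ and solve for the term with $q=1$. The partial sums $t_R=\sum_{j=1}^R(\psi^{-1})_j\tau^j$ satisfy $t_1\le K\tau$ and

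$$t_R\le K\tau+K\sum_{q\ge2}\psi_q\,t_{R-1}^q .$$

If $t_{R-1}\le2K\tau$, the right side is at most $K\tau+KK'(2K\tau/\tau')^2\le2K\tau$. Induction completes the proof. ∎

**Lemma 2 (Feedback invariance).** *Replacing each $A_i$ by $DF(x_i)$ does not change the range of $\mathcal C(x)$.*

*Proof.* The range is the set of endpoints $e_k$ of the recursion $e_{i+1}=A_ie_i+B_iv_i$ with $e_0=0$. Since $DF(x_i)=A_i+B_iD\pi(x_i)$, the invertible change of inputs $v_i'=v_i-D\pi(x_i)e_i$ turns this recursion into $e_{i+1}=DF(x_i)e_i+B_iv'_i$. ∎
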